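\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\msr}[3]{[#1]\xrightarrow{#2}[#3]}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\tpi}{\mathit{traces}^{\mathit{pi}}}
\newcommand{\tmsr}{\mathit{traces}^{\mathit{msr}}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\hide}{\mathit{hide}}
\newcommand{\filter}{\mathit{filter}}
\newcommand{\FN}{\mathit{FN}}
\newcommand{\PN}{\mathit{PN}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{S}^{\mathrm{MS}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

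\title{A short correctness proof for a repaired translation\\
of security protocols with global state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Protocols that update a database or take locks can be verified by
compiling them from a stateful applied pi calculus into multiset rewrite
rules. Kremer and K\"unnemann gave such a translation and stated that it
preserves, in both directions, the properties of a first-order trace
logic. We show that this is false for the translation defined in their
2014 full version: a sender can take another sender's acknowledgement,
and one adversary action can justify two inputs.

We add a fresh tag to three rules and two conjuncts to one axiom. For the
repaired translation we prove the statement for all well-formed processes
and formulas, under explicit conventions on equality, freshness and
reserved symbols. The proof decodes each rewriting execution as it stands
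and needs no normal form. We deduce that the unrepaired translation never
misses an attack, and that it is exact for properties such as secrecy
when every output channel is a public name.
\end{abstract}

\section{Introduction}

Many security devices and servers depend on memory that several threads
read and overwrite. The tamarin prover~\cite{SMCB} can reason about such
memory, but it expects multiset rewrite (msr) rules, in which threads and
locks have to be encoded by hand. Kremer and K\"unnemann~\cite{KK}
automated the encoding. Their tool, SAPIC, starts from a calculus with
primitives for state and produces rules, together with axioms that
discard unwanted executions. Their main theorem~\cite[Theorem~1]{KK} says
that a formula is valid, or satisfiable, for a process exactly when its
translation is valid, or satisfiable, for the rules.

The argument given for this theorem is long. One process step may become
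several rewriting steps, which interleave with those of other threads.
The proof therefore permutes executions into a normal form with seven
conditions. It also uses a second translation with dummy facts, several
lemmas on fresh names and deduction, and two relations between processes
and facts, each with its own induction of nearly twenty cases.

\paragraph{Our contributions}
The theorem cannot be proved as printed. Section~\ref{sec:cases} gives
two counterexamples, one of which only asks whether an event is
reachable. We make one local repair for each, and prove the equivalence
for the repaired translation with no new restriction on processes,
formulas or equational theories (Theorem~\ref{thm:main}). Throughout we
use three conventions, (C1)--(C3) below, on points that \cite{KK} leaves
implicit. For the original translation we obtain the soundness half in
general. We obtain the other half when outputs use public names as
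channels and adversary knowledge occurs in the formula with the same
polarity as in a secrecy property (Theorem~\ref{thm:orig}).

The repaired rules still split communications into steps that interleave
with other threads. Three observations make the proof short nonetheless.
\begin{enumerate}
\item Every execution denotes a process configuration, even in the middle
of a communication. No step has to be permuted, and one comparison of two
tables serves both directions.
\item All axioms but one say that each action passes a test on its past,
and these tests are the side conditions of the calculus. For locks this
follows by counting.
\item If the adversary's names are collected once for the whole
execution, deduction becomes monotone. The dummy facts and the lemmas on
unused names are then unnecessary.
\end{enumerate}
The proof is self-contained and uses no lemma of \cite{KK}.

\paragraph{Related work}
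The closest work is \cite{KK}. The calculus, the translation apart from
the repairs, and the reduction to an equality of trace sets by filtering
and hiding all come from there. That paper has a journal
version~\cite{KKj} and was extended to the SAPIC$^+$
platform~\cite{CJKK}. Our counterexamples and comparison concern
\cite{KK}; we have not checked them against these later texts or the
current tool. We know of no earlier short proof and of no earlier report
of the counterexamples. One of our conjuncts, $j<i$ in
Section~\ref{sec:formulas}, appears to our recollection in the tool, and
we do not claim it as new.

Bistarelli \emph{et al.}~\cite{BCLM} relate a process algebra without
global state to multiset rewriting. Morio \emph{et al.}~\cite{MIK}
translate in the opposite direction, from tamarin to ProVerif. Shao
\emph{et al.}~\cite{SQF} study computational soundness of SAPIC in a
model which, like ours, separates adversary names from protocol names.

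Our techniques are classical. The decoding is a refinement mapping with
stuttering in the sense of Abadi and Lamport~\cite{AL}. Nestmann and
Pierce~\cite{NP} likewise decode the intermediate states of an encoding.
Our tag plays the role of the private channels in Boudol's encoding of
synchronous communication~\cite{Boudol}. Proposition~\ref{prop:time} is a
variant of the known insensitivity of tamarin's logic to silent
steps~\cite{Schmidt}.

\section{Preliminaries}

\paragraph{Terms and equational theories}
Terms are built from a signature $\Sigma$, variables, and countably
infinite sets $\FN$ of fresh names and $\PN$ of public names. The sorts
\emph{fresh} and \emph{pub} of these names are subsorts of \emph{msg},
and substitutions respect sorts. We fix an equational theory $E$. Its
congruence $=_E$ is closed under substitution and bijective renaming of
names, and identifies no two fresh names. It includes
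$\f{fst}(\pair xy)=x$ and $\f{snd}(\pair xy)=y$.
\begin{description}
\item[(C1)] A \emph{message} is an $=_E$-class of ground terms. All
ground data, including the keys of the store, are compared as messages.
\end{description}

\paragraph{Facts and traces}
A \emph{fact} is a fact symbol applied to terms. Each symbol is either
linear or persistent. A list $L$ of ground facts is \emph{available} in a
multiset $S$ if its linear facts form a submultiset of $S$ and its
persistent facts belong to $S$. To \emph{rewrite $L$ to $R$} is to remove
the linear facts of $L$ and add all facts of $R$, with multiplicity. A
\emph{label} is a set of ground facts, and a \emph{trace} is a finite
sequence of nonempty labels. The trace of an execution lists its nonempty
labels in order.

\section{A pi calculus with explicit state}

\subsection{Syntax}

Processes are built with the constructs listed in Figure~\ref{fig:sem}.
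The construct $\nu a$ binds $a$, which we treat as a variable of sort
\emph{fresh}. A lookup binds $x$ in its first branch. An input binds the
variables of $N$ that are not yet bound, and an embedded rule (row~16)
does the same for $L$. A \emph{ground} process has no free variables and
no free fresh names.

\subsection{Semantics}

\paragraph{Freshness and deduction}
In \cite{KK} a deduction of the adversary may use any name that no
process has generated so far, and $\nu$ picks a name that is ``fresh''.
We make this word precise.
\begin{description}
\item[(C2)] A name is fresh if no process has generated it and the
adversary has not made it up in an earlier deduction.
\end{description}
Equivalently, each execution has a finite set $A\subseteq\FN$ of
adversary names, and $\nu$ never picks from $A$. Appendix~\ref{app:fresh}
treats another possible reading. For a list $\sigma$ of messages we write
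$\sigma\vdash_A t$ if $t$ can be built by function symbols from $\PN$,
$A$ and the members of $\sigma$. Because of the projections, deducing a
pair is the same as deducing both components.

\paragraph{Operational semantics}
A \emph{configuration} $(\cE,\cS,\cM,\cP,\sigma,\cL)$ consists of the set
of generated names, a partial map on messages called the store, a
multiset of ground facts, a multiset of \emph{threads} (processes without
free variables), the list of messages output, and the set of locked
messages. There are three kinds of transition.
\begin{description}
\item[(Row)] A thread that meets the condition of a row of
Figure~\ref{fig:sem} is replaced by its successors, with the label and
effect shown. Here $\tau$ assigns messages to the variables that the row
binds.
\item[(Com)] Two threads $\f{out}(M,N\tau);Q$ and $\f{in}(M,N);Q'$ are
replaced by $Q$ and $Q'\tau$. The label is empty.
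\item[(K)] If $\sigma\vdash_A t$, the configuration is unchanged and the
label is $\{\f K(t)\}$.
\end{description}
An execution of $P$ is a finite sequence of transitions, for one finite
set $A$, that starts with $\cP=\{P\}$ and all other components empty. The
traces of these executions form the set $\tpi(P)$.

\begin{figure}[ht]
\small
\[
\begin{array}{rlllll}
&\text{Thread}&\text{Condition}&\text{Label}&\text{Successors}&\text{Effect}\\\hline
1&0&&&&\\
2&Q_1\mid Q_2&&&Q_1,\ Q_2&\\
3&!Q&&&!Q,\ Q&\\
4&\nu a;Q&a\tau\notin\cE\cup A&&Q\tau&\text{add $a\tau$ to }\cE\\
5&\f{out}(M,N);Q&\sigma\vdash_A M&\f K(M)&Q&\text{append $N$ to }\sigma\\
6&\f{in}(M,N);Q&\sigma\vdash_A\pair M{N\tau}&\f K(\pair M{N\tau})&Q\tau&\\
7&\f{if}\ M=N\ \f{then}\ Q_1\ \f{else}\ Q_2&M=N&&Q_1&\\
8&\text{the same}&M\neq N&&Q_2&\\
9&\f{event}\ F;Q&&F&Q&\\
10&\f{insert}\ M,N;Q&&&Q&\cS(M):=N\\
11&\f{delete}\ M;Q&&&Q&\text{undefine }\cS(M)\\
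12&\f{lookup}\ M\ \f{as}\ x\ \f{in}\ Q_1\ \f{else}\ Q_2&\cS(M)=x\tau&&Q_1\tau&\\
13&\text{the same}&\cS(M)\text{ undefined}&&Q_2&\\
14&\f{lock}\ M;Q&M\notin\cL&&Q&\text{add $M$ to }\cL\\
15&\f{unlock}\ M;Q&&&Q&\text{remove $M$ from }\cL\\
16&\msr LBR;Q&L\tau\text{ available}&B\tau&Q\tau&\text{rewrite $L\tau$ to $R\tau$}
\end{array}
\]
\caption{Transitions of one thread. Row 16 reads and rewrites $\cM$.}
\label{fig:sem}
\end{figure}

\section{Labelled multiset rewriting}

A rule $\msr LBR$ has premises $L$, actions $B$ and conclusions $R$. A
ground instance can fire in a \emph{state}, that is, a multiset of ground
facts, if its premises are available. It rewrites them to its
conclusions, and its label is its set of actions. Every system also has
the rule $\textsc{Fresh}:\msr{\,}{}{\f{Fr}(x{:}\mathit{fresh})}$, which is
the only source of the linear facts $\f{Fr}(a)$.

An \emph{execution} is a finite sequence of instances fired from the
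empty state, in which \textsc{Fresh} fires at most once for each name.
Hence each $\f{Fr}(a)$ is consumed at most once. We write
$\tmsr(\mathcal R)$ for the set of traces of a system $\mathcal R$.

\section{Security properties}

\emph{Trace formulas} are built with $\neg$, $\wedge$ and $\exists$ from
the atoms $\bot$, $t\approx t'$, $i<j$, $i=j$ and $F@i$. Other
connectives are abbreviations. A valuation $\theta$ sends term variables
to messages of their sort and time variables to $\mathbb Q$. We have
$(\tr,\theta)\vDash F@i$ if $\theta(i)\in\{1,\dots,|\tr|\}$ and
$F\theta\in\tr_{\theta(i)}$. Everything else has its usual meaning, with
$\approx$ denoting equality of messages.

For a set $\Tr$ of traces, $\Tr\vDash^\forall\varphi$ means that
$(\tr,\theta)\vDash\varphi$ for all $\tr\in\Tr$ and all $\theta$, and
$\Tr\vDash^\exists\varphi$ means that this holds for some $\tr\in\Tr$ and
some $\theta$. An occurrence of a fact symbol is \emph{positive} if it
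lies under an even number of negations, and \emph{negative} otherwise.

\section{The translation and its repair}\label{sec:trans}

We display the repaired translation and put our additions in boxes.
Deleting the boxed parts gives the translation of \cite{KK}, which we
mark with a superscript $o$.

\subsection{Translating processes}

The \emph{reserved} fact symbols are those that the rules below
introduce, except for the action symbol $\f K$.
\begin{description}
\item[(C3)] In particular $\f{!K}$, $\f{Ack}$ and $\f{semi}_p$ are
reserved. The list in \cite{KK} does not name them, but its invariants
need them to be distinct from the facts of the process.
\end{description}

\begin{definition}
A formula is \emph{well-formed} if it uses no reserved symbol. A ground
process is \emph{well-formed} if it uses no reserved symbol, binds nothing
twice, and has its locks and unlocks annotated as follows. Different
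locks have different annotations $\lambda$. Each $\f{unlock}^\lambda M$
lies below $\f{lock}^\lambda M$, with no parallel composition,
replication or other $\f{unlock}^\lambda$ between them.
\end{definition}

Every process that is well-formed in the sense of
\cite[Definition~12]{KK} qualifies, with the annotation computed there.
We do not need the further condition that \cite{KK} imposes on embedded
rules.

Fix a well-formed $P$. Let $P_p$ be the subprocess at position $p$, and
let $p1$ and $p2$ be the children of $p$. Let $\tilde x_p$ list the
variables bound above $p$ and in scope at $p$, where $\f{lock}^\lambda$
counts as binding a new variable $l_\lambda$ of sort \emph{fresh}. Put
$s_p=\f{state}_p(\tilde x_p)$. Among the reserved symbols, the persistent
ones are $\f{!K}$ and those $\f{state}_p$ for which $P_p$ is a
replication.

\begin{definition}
The system $\sem P$ contains the rules
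\[
\begin{array}{ll@{\qquad}ll}
\textsc{Init}&\msr{\,}{\f{Init}()}{s_{\varepsilon}}&
\textsc{MDPub}&\msr{\,}{}{\f{!K}(x{:}\mathit{pub})}\\
\textsc{MDOut}&\msr{\f{Out}(x)}{}{\f{!K}(x)}&
\textsc{MDFresh}&\msr{\f{Fr}(x{:}\mathit{fresh})}{}{\f{!K}(x)}\\
\textsc{MDIn}&\msr{\f{!K}(x)}{\f K(x)}{\f{In}(x)}&
\textsc{MDAppl}&\msr{\f{!K}(x_1),\dots,\f{!K}(x_k)}{}{\f{!K}(f(x_1,\dots,x_k))}
\end{array}
\]
where $\varepsilon$ is the root position and $f$ ranges over $\Sigma$.
For each position it contains the rules of Figure~\ref{fig:trans}. For
each output $P_p=\f{out}(M,N);P_{p1}$ and each input
$P_q=\f{in}(M',N');P_{q1}$ it also contains the \emph{handshake} rules
\[
\begin{array}{ll}
\textsc{Post}&\msr{s_p,\boxed{\f{Fr}(z)}}{}
 {\f{Msg}(M,N,\boxed z),\ \f{semi}_p(\tilde x_p,\boxed z)}\\[1mm]
\textsc{Receive}&\msr{s_q,\f{Msg}(M',N',\boxed z)}{}
 {s_{q1},\ \f{Ack}(M',N',\boxed z)}\\[1mm]
\textsc{Resume}&\msr{\f{semi}_p(\tilde x_p,\boxed z),\f{Ack}(M,N,\boxed z)}{}{s_{p1}}
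\end{array}
\]
where the \emph{tag} $z$ is a new variable of sort \emph{fresh}.
\end{definition}

\begin{figure}[ht]
\small
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{rll@{\qquad}rll}
1&0&\msr{s_p}{}{\,}&
9&\f{event}&\msr{s_p}{\f{Event}(),F}{s_{p1}}\\
2&\mid&\msr{s_p}{}{s_{p1},s_{p2}}&
10&\f{insert}&\msr{s_p}{\f{Insert}(M,N)}{s_{p1}}\\
3&!&\msr{s_p}{}{s_{p1}}&
11&\f{delete}&\msr{s_p}{\f{Delete}(M)}{s_{p1}}\\
4&\nu&\msr{s_p,\f{Fr}(a)}{\f{ProtoNonce}(a)}{s_{p1}}&
12&\f{lookup}&\msr{s_p}{\f{IsIn}(M,x)}{s_{p1}}\\
5&\f{out}&\msr{s_p,\f{In}(M)}{\f{InEvent}(M)}{s_{p1},\f{Out}(N)}&
13&\f{lookup}&\msr{s_p}{\f{IsNotSet}(M)}{s_{p2}}\\
6&\f{in}&\msr{s_p,\f{In}(\pair MN)}{\f{InEvent}(\pair MN)}{s_{p1}}&
14&\f{lock}^\lambda&\msr{s_p,\f{Fr}(l_\lambda)}{\f{Lock}(l_\lambda,M)}{s_{p1}}\\
7&\f{if}&\msr{s_p}{\f{Eq}(M,N)}{s_{p1}}&
15&\f{unlock}^\lambda&\msr{s_p}{\f{Unlock}(l_\lambda,M)}{s_{p1}}\\
8&\f{if}&\msr{s_p}{\f{NotEq}(M,N)}{s_{p2}}&
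16&\text{rule}&\msr{s_p,L}{\f{Event}(),B}{s_{p1},R}
\end{array}
\]
\caption{The rules for position $p$, where $P_p$ has the form shown in
the same row of Figure~\ref{fig:sem}.}
\label{fig:trans}
\end{figure}

\subsection{Translating trace formulas}\label{sec:formulas}

\begin{definition}
Put $\sem\varphi_\forall=(\alpha\Rightarrow\varphi)$ and
$\sem\varphi_\exists=\alpha\wedge\varphi$, where
$\alpha=\alpha_0\wedge\alpha_{\mathit{inev}}$ and $\alpha_0$ is the
conjunction of the first six axioms below. Each axiom is universally
closed.
\begin{align*}
\alpha_{\mathit{init}}:\quad&\f{Init}()@i\wedge\f{Init}()@j\Rightarrow i=j\\
\alpha_{\mathit{eq}}:\quad&\f{Eq}(x,y)@i\Rightarrow x\approx y\\
\alpha_{\mathit{noteq}}:\quad&\f{NotEq}(x,y)@i\Rightarrow\neg(x\approx y)\\
\alpha_{\mathit{in}}:\quad&\f{IsIn}(x,y)@i\Rightarrow\exists j.\ \f{Insert}(x,y)@j\wedge j<i\\
&\qquad\wedge(\forall k,y'.\ \f{Insert}(x,y')@k\Rightarrow k\le j\vee i<k)\\
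&\qquad\wedge(\forall k.\ \f{Delete}(x)@k\Rightarrow k<j\vee i<k)\displaybreak[0]\\
\alpha_{\mathit{notin}}:\quad&\f{IsNotSet}(x)@i\Rightarrow(\forall k,y.\ \f{Insert}(x,y)@k\Rightarrow i<k)\\
&\qquad\vee\bigl(\exists j.\ \f{Delete}(x)@j\wedge j<i\wedge
 (\forall k,y.\ \f{Insert}(x,y)@k\wedge k<i\Rightarrow k<j)\bigr)\displaybreak[0]\\
\alpha_{\mathit{lock}}:\quad&\f{Lock}(l,x)@i\wedge\f{Lock}(l',x)@j\wedge i<j\Rightarrow
 \exists k.\ \f{Unlock}(l,x)@k\wedge i<k<j\\
&\qquad\wedge\bigl(\forall l'',m.\ (\f{Lock}(l'',x)@m\vee\f{Unlock}(l'',x)@m)
 \Rightarrow\neg(i<m<k)\bigr)\displaybreak[0]\\
\alpha_{\mathit{inev}}:\quad&\f{InEvent}(t)@i\Rightarrow\exists j.\ \f K(t)@j\ \boxed{\wedge\ j<i}\\
&\qquad\wedge(\forall k.\ \f{Event}()@k\Rightarrow k<j\vee i<k)\\
&\qquad\wedge(\forall k,t'.\ \f K(t')@k\Rightarrow k\le j\vee i<k)\\
&\qquad\boxed{\wedge\ (\forall k,t'.\ \f{InEvent}(t')@k\Rightarrow k<j\vee i\le k)}
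\end{align*}
\end{definition}

\subsection{Correctness}

Both theorems are under conventions (C1)--(C3). The first is the
statement of \cite[Theorem~1]{KK} for the repaired translation.

\begin{theorem}\label{thm:main}
For every well-formed process $P$, every well-formed formula $\varphi$
and $\star\in\{\forall,\exists\}$, the repaired translation satisfies
\[
\tpi(P)\vDash^\star\varphi\iff\tmsr(\sem P)\vDash^\star\sem\varphi_\star .
\]
\end{theorem}

It has the following consequence for the original translation.

\begin{theorem}\label{thm:orig}
Let $P$ and $\varphi$ be well-formed.
\begin{enumerate}
\item If $\tmsr(\sem P^o)\vDash^\forall\sem\varphi^o_\forall$, then
$\tpi(P)\vDash^\forall\varphi$.
\item If $\tpi(P)\vDash^\exists\varphi$, then
$\tmsr(\sem P^o)\vDash^\exists\sem\varphi^o_\exists$.
\end{enumerate}
Suppose also that the channel of every output in $P$ is a public name.
Then the converse of 1 holds if $\f K$ has no positive occurrence in
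$\varphi$, and the converse of 2 holds if $\f K$ has no negative
occurrence in $\varphi$.
\end{theorem}

Theorem~\ref{thm:main} rests on one proposition about the logic and one
lemma about traces. Appendix~\ref{app:proofs} proves both, and then
Theorem~\ref{thm:orig}. Let $\filter(\Tr)$ be the set of traces in $\Tr$
that satisfy $\alpha$. Let $\hide(\tr)$ result from $\tr$ by deleting all
reserved facts and then all empty labels, and extend $\hide$ to sets of
traces.

\begin{proposition}\label{prop:time}
Let $X$ be a set of fact symbols. Let $\tr$ result from $\tr'$ by
deleting some facts with symbols in $X$ and then all empty labels. There
is a bijection $\theta\mapsto\theta'$ of valuations such that
$(\tr,\theta)\vDash\varphi$ implies $(\tr',\theta')\vDash\varphi$
whenever no symbol of $X$ occurs negatively in $\varphi$. If no symbol of
$X$ occurs in $\varphi$, the converse holds too.
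\end{proposition}

\begin{lemma}\label{lem:main}
If $P$ is well-formed, then $\tpi(P)=\hide(\filter(\tmsr(\sem P)))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Tr=\tmsr(\sem P)$. Then
\begin{align*}
\tpi(P)\vDash^\star\varphi
&\iff\hide(\filter(\Tr))\vDash^\star\varphi&&\text{by Lemma~\ref{lem:main}}\\
&\iff\filter(\Tr)\vDash^\star\varphi&&\text{by Proposition~\ref{prop:time}, for the reserved symbols}\\
&\iff\Tr\vDash^\star\sem\varphi_\star&&\text{since $\alpha$ is closed.}\qedhere
\end{align*}
\end{proof}

\section{Case studies: two counterexamples}\label{sec:cases}

Each example refutes \cite[Theorem~1]{KK} and shows that one of the two
repairs cannot be omitted. Both processes are well-formed in the sense of
\cite{KK}. Let $c\in\PN$.

\subsection{An acknowledgement taken by the wrong sender}

Consider
\[
P=\nu d;\ \bigl(\ \f{out}(d,c);0\ \ \mid\ \ \f{in}(d,x);\f{out}(d,x);\f{event}\ \f{Bad}();0\ \bigr).
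\]
While $\sigma$ is empty, the generated name $d$ is not deducible.
Otherwise $d=_E u$ for a term $u$ without $d$, and exchanging $d$ with
another fresh name $b$ not in $u$ gives $b=_E u=_E d$. So no thread ever
communicates with the adversary. The two threads can communicate once,
after which the second output has no partner. Hence no trace of $P$
satisfies $\exists i.\ \f{Bad}()@i$.

In $\sem P^o$ the left thread posts $\f{Msg}(d,c)$. The right thread
receives it, which produces $\f{Ack}(d,c)$. The right thread then posts
its own message and resumes \emph{with that same acknowledgement}. The
resulting trace
\[
[\ \f{Init}(),\ \f{ProtoNonce}(d),\ \{\f{Event}(),\f{Bad}()\}\ ]
\]
satisfies all the axioms, and it satisfies $\exists i.\ \f{Bad}()@i$.

The gap lies in the third step of the normalisation lemma
of~\cite[Appendix~C]{KK}. That step assumes that the thread which
consumes an acknowledgement had posted before the acknowledgement was
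produced.

\subsection{Two inputs justified by one action}

Let $t=\pair cc$ and
\[
P=\f{event}\ \f{Start}();\ \f{in}(c,c);\ \f{in}(c,c);\ \f{event}\ \f{End}();\ 0 .
\]
Each input emits $\f K(t)$, so the following formula is valid for $P$:
\[
\forall i,j.\ \f{Start}()@i\wedge\f{End}()@j\Rightarrow
\exists k,k'.\ \f K(t)@k\wedge\f K(t)@k'\wedge i<k<k'<j .
\]
The rules, however, can produce $\f{In}(t)$ early. They have the two
traces
\begin{align*}
&[\ \f{Init}(),\ \f K(t),\ \f{Start}(),\ \f K(t),\ \f{InEvent}(t),\ \f{InEvent}(t),\ \f{End}()\ ],\\
&[\ \f{Init}(),\ \f K(t),\ \f K(t),\ \f{Start}(),\ \f{InEvent}(t),\ \f{InEvent}(t),\ \f{End}(),\ \f K(t)\ ],
\end{align*}
where we omit the fact $\f{Event}()$ that accompanies $\f{Start}()$ and
$\f{End}()$. Both traces violate the formula. Both satisfy $\alpha^o$,
with the last $\f K(t)$ as the witness $j$ for both inputs. The first
trace survives if only the first boxed conjunct is added, and the second
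survives if only the second is added.

\section{Conclusion}

The translation of \cite{KK} never misses an attack, but it can report
attacks that do not exist. Two local changes make it exact, and exactness
then follows by reading each rewriting execution as a process execution.
Our results concern the semantics of the rules. We have not studied how
the changes affect tamarin's proof search.

\appendix

\section{Proofs of Section~\ref{sec:trans}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Send each position of $\tr$ to the position of $\tr'$ it comes from. This
finite increasing map extends, piecewise linearly, to an increasing
bijection $h$ of $\mathbb Q$. Let $\theta'$ be $h\circ\theta$ on time
variables and $\theta$ on term variables. An atom that holds in
$(\tr,\theta)$ holds in $(\tr',\theta')$. The converse is also true,
unless the atom is $F@i$ with the symbol of $F$ in $X$.

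Induct on $\varphi$, proving the forward implication when no symbol of
$X$ occurs negatively and the backward implication when none occurs
positively. Negation exchanges the two claims, and conjunction preserves
them. Quantifiers preserve them because $h$ is a bijection.
\end{proof}

We next turn the axioms into tests on the past. For a trace $u$, let
$\cS_u(x)=y$ if the last action $\f{Insert}(x,\cdot)$ or $\f{Delete}(x)$
in $u$ is $\f{Insert}(x,y)$. Otherwise $\cS_u(x)$ is undefined. Let
$\cL_u$ be the set of $x$ for which the last action $\f{Lock}(\cdot,x)$
or $\f{Unlock}(\cdot,x)$ in $u$ exists and is a $\f{Lock}$.

\begin{definition}\label{def:allowed}
The following actions are \emph{allowed after $u$} under the conditions
shown, and all other actions are always allowed.
\[
\begin{array}{ll@{\qquad\qquad}ll}
\f{Init}():&\f{Init}()\text{ does not occur in }u&\f{IsIn}(x,y):&\cS_u(x)=y\\
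\f{Eq}(x,y):&x=y&\f{IsNotSet}(x):&\cS_u(x)\text{ is undefined}\\
\f{NotEq}(x,y):&x\neq y&\f{Lock}(l,x):&x\notin\cL_u
\end{array}
\]
A trace is \emph{consistent} if each action is allowed after the labels
that precede it.
\end{definition}

\begin{lemma}\label{lem:axioms}
A trace of $\sem P$ satisfies $\alpha_0$ if and only if it is consistent.
\end{lemma}

\begin{proof}
A label contains at most one reserved fact. So $\alpha_{\mathit{in}}$
says that the last insertion or deletion of $x$ before $i$ is
$\f{Insert}(x,y)$, and $\alpha_{\mathit{notin}}$ says that there is none
or that it is a deletion. These are the conditions on $\f{IsIn}$ and
$\f{IsNotSet}$. The first three axioms are the conditions on $\f{Init}$,
$\f{Eq}$ and $\f{NotEq}$.

For locks we first show that, in every execution and for all $l$ and $x$,
\begin{equation}\label{eq:count}
\f{Unlock}(l,x)\text{ occurs at most as often as }\f{Lock}(l,x).
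\end{equation}
Let $\f{lock}^\lambda M$ stand at position $p$. Let $Z$ consist of the
positions on the paths from $p$ to the commands $\f{unlock}^\lambda M$,
excluding $p$ and including the ends. Count the $\f{state}$ and
$\f{semi}$ facts at positions in $Z$ whose arguments give $l_\lambda$ the
value $l$ and $M$ the value $x$. As $Z$ contains no replication or
parallel composition, these facts are linear and no rule turns one into
two. The count can therefore rise only when the rule at $p$ fires with
action $\f{Lock}(l,x)$, and then only by one. It falls by one whenever an
$\f{unlock}^\lambda$ fires with action $\f{Unlock}(l,x)$, since the next
position is outside $Z$. The count starts at zero and is never negative.
Summing over $\lambda$ gives \eqref{eq:count}.

Now fix $x$, and let $w$ be the sequence of actions $\f{Lock}(\cdot,x)$
and $\f{Unlock}(\cdot,x)$ in the trace. The condition on $\f{Lock}$ says
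that no two locks are adjacent in $w$, which $\alpha_{\mathit{lock}}$
implies. Conversely, suppose that no two locks are adjacent. Then $w$ is
a prefix of a sequence
\[
\f{Lock}(l_1,x)\ \f{Unlock}(l_1,x)\ \f{Lock}(l_2,x)\ \f{Unlock}(l_2,x)\cdots
\]
Indeed, \eqref{eq:count} holds for every prefix of the execution. After
any number of complete pairs it forces the next action to be some
$\f{Lock}(l,x)$. The action after that is an unlock, and \eqref{eq:count}
forces it to be $\f{Unlock}(l,x)$. So $\alpha_{\mathit{lock}}$ holds,
with $k$ the position of the action that follows the lock at $i$ in $w$.
\end{proof}

We now define the decoding. Each tag $z$ is used by at most one
\textsc{Post} step, since that step consumes $\f{Fr}(z)$. Hence the facts
with tag $z$ in a reachable state, if there are any, form one of the
pairs
\begin{align*}
\text{\emph{pending:}}\quad&\f{semi}_p(\tilde x_p\theta,z),\ \f{Msg}(M\theta,N\theta,z),\\
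\text{\emph{delivered:}}\quad&\f{semi}_p(\tilde x_p\theta,z),\ \f{Ack}(M\theta,N\theta,z),
\end{align*}
where $P_p=\f{out}(M,N);P_{p1}$. This is because \textsc{Post} creates a
pending pair, \textsc{Receive} makes it delivered, \textsc{Resume}
removes it, and no other rule touches these facts.

\begin{definition}[Decoding]
A fact $s_p\theta$ \emph{stands for} the thread $P_p\theta$, with lock
annotations erased. A pending pair as above stands for $P_p\theta$, and a
delivered pair stands for $P_{p1}\theta$. For an execution $e$ of
$\sem P$ with trace $u$ and final state $S$, let
$C(e)=(\cE,\cS_u,\cM,\cP,\sigma,\cL_u)$, where
\begin{itemize}
\item $\cE$ is the set of $a$ such that $\f{ProtoNonce}(a)$ occurs in $u$;
\item $\cM$ is the multiset of unreserved facts in $S$;
\item $\cP$ is the multiset of threads that the $\f{state}$ facts and
pairs in $S$ stand for, or $\{P\}$ if \textsc{Init} has not fired;
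\item $\sigma$ lists the arguments of the $\f{Out}$ facts produced in $e$.
\end{itemize}
\end{definition}

The empty execution decodes to the initial configuration of $P$. The next
lemma is the only place where the two semantics are compared construct by
construct.

\begin{lemma}\label{lem:step}
Let $e$ be an execution of $\sem P$ with trace $u$ and final state $S$.
\begin{enumerate}
\item[(a)] Extending $e$ by \textsc{Fresh}, an \textsc{MD} rule,
\textsc{Post}, \textsc{Resume} or a first \textsc{Init} does not change
$C(e)$. Extending it by \textsc{Receive} changes $C(e)$ by the transition
(Com) between the two threads involved.
\item[(b)] Let $s_p\theta\in S$. Let $\rho$ be an instance of the rule
for $p$ in row $r$, given by $\theta$ and by values $\tau$ for the
remaining variables. Apply row $r$ of Figure~\ref{fig:sem}, with this
$\tau$, to the thread $P_p\theta$ of $C(e)$.
\begin{itemize}
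\item Leaving aside the conditions of rows 4--6, the condition of the row
holds if and only if the unreserved premises of $\rho$ are available in
$S$ and its actions are allowed after $u$.
\item If $\rho$ can fire, the resulting configuration is $C(e\rho)$.
\item The label is $\{\f K(t)\}$ if $\rho$ has the action
$\f{InEvent}(t)$. Otherwise it is the set of unreserved actions of $\rho$.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) These rules can affect only $\cP$, and \textsc{Fresh} and the
\textsc{MD} rules do not. The first \textsc{Init} creates the first
$\f{state}$ fact, which stands for $P$. Both \textsc{Post} and
\textsc{Resume} exchange a $\f{state}$ fact and a pair that stand for the
same thread. A \textsc{Receive} step consumes a fact that stands for some
$\f{in}(M,N);Q'$, together with a fact $\f{Msg}(M,N\tau,z)$. The latter
belongs to a pending pair, which stands for some $\f{out}(M,N\tau);Q$.
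Afterwards the new $\f{state}$ fact stands for $Q'\tau$ and the pair
stands for $Q$. This is (Com).

(b) The conditions of rows 7, 8, 12, 13 and 14 are those of
Definition~\ref{def:allowed}. The condition of row 16 is the availability
of the unreserved premises. The other rules have no unreserved premises,
and their actions are always allowed.

Nothing is bound twice, so instantiating a child of $P_p$ by
$\theta\cup\tau$ is the same as instantiating it by $\theta$ and then by
$\tau$. The fact $s_p\theta$ survives exactly in row~3. Thus the
$\f{state}$ facts change as the column of successors prescribes. Since
$P$ uses no reserved symbol, $\cE$ changes only in row~4, $\sigma$ in
row~5, $\cS_u$ in rows 10 and 11, $\cL_u$ in rows 14 and 15, and $\cM$ in
row~16. By the definitions of these components, each change is the effect
listed in Figure~\ref{fig:sem}. The labels can be read off the two
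figures.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\emph{From rules to processes.} Let $e$ be an execution whose trace $\tr$
satisfies $\alpha$. By Lemma~\ref{lem:axioms}, $\tr$ is consistent. Let
$A$ be the set of names consumed by \textsc{MDFresh} anywhere in $e$.
Each $\f{Fr}$ fact is consumed at most once, so every step of row~4 picks
a name outside $A$ and outside the current $\cE$. Moreover, after every
prefix of $e$,
\[
\text{if $\f{Out}(t)$, $\f{!K}(t)$ or $\f{In}(t)$ is in the state, then }\sigma\vdash_A t .
\]
This holds by induction: $\sigma$ only grows, row~5 appends its output to
$\sigma$, and the five \textsc{MD} rules preserve the property. So the
conditions of rows 4--6 hold whenever their rules fire, and the condition
of (K) holds whenever \textsc{MDIn} fires.

For each action $\f{InEvent}(t)$ at a position $i$, choose $j<i$ as in
$\alpha_{\mathit{inev}}$ and call the step at $j$ \emph{claimed}. Its
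label contains $\f K(t)$ but not $\f{Event}()$, so it is an \textsc{MDIn}
step. Every label with an unreserved fact contains $\f{Event}()$ or a
$\f K$ fact. The axiom therefore gives:
\begin{equation}\label{eq:gap}
\text{no unreserved fact and no $\f{InEvent}$ occurs strictly between $j$ and $i$.}
\end{equation}
In particular no step is claimed twice.

Now read $e$ from left to right. Take the transition (Row) for each step
of Figure~\ref{fig:trans}, (Com) for each \textsc{Receive}, and (K) for
each unclaimed \textsc{MDIn}. Skip all other steps. By consistency and
Lemma~\ref{lem:step}, this is an execution of $P$ that passes through the
decodings of the prefixes of $e$. It emits the labels of $\hide(\tr)$,
with each claimed $\f K(t)$ emitted at $i$ instead of $j$. By
\eqref{eq:gap} nothing is emitted in between, so its trace is
$\hide(\tr)$.

\medskip
\emph{From processes to rules.} Take an execution of $P$ with adversary
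names $A$. We build $e$ alongside it, so that after each transition
\begin{itemize}
\item $C(e)$ is the current configuration;
\item the trace of $e$ is consistent, and hiding it gives the trace
emitted so far;
\item the state contains no tagged facts, and contains $\f{!K}(t)$ for
every $t$ in $A$ or $\sigma$.
\end{itemize}
Start with \textsc{Init}, followed by \textsc{Fresh} and \textsc{MDFresh}
for each name in $A$. From then on each thread is represented by a
$\f{state}$ fact. Also, whenever $\sigma\vdash_A t$ we can \emph{supply}
$t$: derive $\f{!K}(t)$ silently by \textsc{MDPub} and \textsc{MDAppl},
and fire \textsc{MDIn}. For tags and values of the variables $l_\lambda$
we use distinct names that are neither in $A$ nor generated anywhere in
the given execution.

For (K), supply $t$. For (Com), fire \textsc{Fresh}, \textsc{Post},
\textsc{Receive} with the same $\tau$, and \textsc{Resume}. For (Row),
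take the instance $\rho$ in the same row with the same $\tau$, extended
by a value for $l_\lambda$ in row~14. If $\rho$ has a premise
$\f{Fr}(a)$, fire \textsc{Fresh} first. It has not yet fired for $a$, by
the condition of row~4 and our choice of names. If $\rho$ has a premise
$\f{In}(t)$, supply $t$ first. By Lemma~\ref{lem:step}(b), the remaining
premises are available and the actions are allowed. Fire $\rho$, and in
row~5 follow it by \textsc{MDOut}. In every case Lemma~\ref{lem:step}
shows that the three properties are kept.

The final trace satisfies $\alpha_0$ by Lemma~\ref{lem:axioms}. Each
label $\{\f{InEvent}(t)\}$ directly follows a label $\{\f K(t)\}$, so
$\alpha_{\mathit{inev}}$ holds with $j=i-1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We turn to the
original translation.

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
Item 1 and its converse follow from item 2 and its converse, applied to
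$\neg\varphi$. For item 2, erase the tags from an execution of $\sem P$
and leave their $\f{Fr}$ facts unused. This gives an execution of
$\sem P^o$ with the same trace. Since $\alpha$ implies $\alpha^o$,
Theorem~\ref{thm:main} gives item~2.

For the converse, let $e$ be an execution of $\sem P^o$ whose trace
satisfies $\alpha^o\wedge\varphi$ under some valuation. We route its
handshakes through the adversary. Every posted fact is $\f{Msg}(c,m)$
with $c\in\PN$.
\begin{itemize}
\item Replace each \textsc{Post} by \textsc{MDPub} for $c$, the step of
row~5 for the same thread, and \textsc{MDOut}.
\item Replace each \textsc{Receive} by \textsc{MDAppl} for $\pair cm$ and
the step of row~6 with the same instantiation.
\item Delete each \textsc{Resume}.
\item Insert an \textsc{MDIn} step for $t$ directly before every step,
old or new, with action $\f{InEvent}(t)$.
\end{itemize}
The last insertion needs $\f{!K}(t)$. For a new step it has just been
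derived. For an old step it persists from the production of the premise
$\f{In}(t)$. At each point, the new state contains the old one with
$\f{Msg}(c,m)$ replaced by $\f{!K}(c)$ and $\f{!K}(m)$, with $\f{semi}_p$
replaced by $\f{state}_{p1}$, and with the $\f{Ack}$ facts removed. So
all premises are available, and we obtain an execution of $\sem P$.

Its trace satisfies $\alpha_{\mathit{inev}}$ with $j=i-1$. It differs
from the trace of $e$ only by additional labels $\{\f K(t)\}$ and
$\{\f{InEvent}(t)\}$. By Proposition~\ref{prop:time} with
$X=\{\f K,\f{InEvent}\}$, it satisfies $\alpha_0\wedge\varphi$ under some
valuation. Theorem~\ref{thm:main} now gives
$\tpi(P)\vDash^\exists\varphi$.
\end{proof}

\section{Another reading of freshness}\label{app:fresh}

This appendix is not used above. Say that a name \emph{occurs} in a
message if it occurs in every term of that class. One could replace (C2)
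by the \emph{strict} reading: a generated name must occur in no earlier
configuration or label, and deductions may use all names outside the
current $\cE$.

Say that \emph{matching invents no names} in $P$ if the following holds
whenever an execution of $P$ uses row~6, row~16 or (Com). Every fresh
name that occurs in a value of $\tau$ also occurs in the matched data
$N\tau$ or $L\tau$, or in the current configuration.

\begin{proposition}
Every strict trace of $P$ belongs to $\tpi(P)$. If matching invents no
names in $P$, the converse holds, and so Theorems \ref{thm:main} and
\ref{thm:orig} also hold under the strict reading.
\end{proposition}

\begin{proof}
Suppose that a strict execution deduces $t$ from $\sigma$ using a name
$a$ that is generated later. Then $t$ and the members of $\sigma$ have
representatives without $a$. Choose a fresh name $b$ that is never
generated and appears neither in these representatives nor in the
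deduction. Exchanging $a$ and $b$ gives a deduction of $t$ from $\sigma$
that uses $b$ instead of $a$. After finitely many exchanges (C2) holds.

Conversely, if matching invents no names, induction on an execution shows
that every fresh name occurring so far lies in $\cE\cup A$. Row~4 picks a
name outside this set, so the execution is strict.
\end{proof}

Under the strict reading some such hypothesis is necessary. The process
\[
\f{in}(c,\f{fst}(\pair cy));\ \nu a;\ \f{if}\ y=a\ \f{then}\ (\f{event}\ \f{Bad}();0)\ \f{else}\ 0
\]
has no strict trace containing $\f{Bad}()$. Both translations have such a
trace, because the input can bind $y$ to any name.

\end{document}
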